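# When Correlations Approach One: Precision and Interaction Across Privacy Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two servers hold the two coordinates of $n$ standard bivariate Gaussian observations with correlation $\rho\in[0,1)$. They may use public randomness and have differential privacy budgets $(\varepsilon_s,\delta_s)$, with $\varepsilon_s\le1$ and $\delta_s$ at most a small multiple of $1/n$. Chakraborty, Auddy and Cai obtained the worst-case rates for estimating $\rho$. We determine how far the error can be reduced as $\rho\to1$.

Assign a target precision, meaning an inverse squared relative error at a fixed confidence level, to each dyadic scale of $1-\rho$. We characterize the assignments that a single protocol can meet, both without interaction and with any fixed number $r\ge2$ of messages, up to constants depending on $r$ and the confidence level. For equal budgets and $N=n\varepsilon^2\ge1$, the limits are of order $N$ at each scale and $N^{r-1}$ in total. Each further message therefore gains a factor of $N$.

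With equal budgets and unlimited interaction, constant relative accuracy on a large number $R$ of scales takes $\Theta(\varepsilon^{-2}\log R)$ observations. In particular, no sample size suffices for all $\rho$, although one does for a trusted curator under approximate privacy.

## 1 Introduction

Chakraborty et al. [2025] study correlation estimation when Server 1 holds $\mathbf X=(X_1,\dots,X_n)$, Server 2 holds $\mathbf Y=(Y_1,\dots,Y_n)$, and each must keep its column differentially private (DP). Suppose that $0<\varepsilon_2\le\varepsilon_1\le1$, and put

$$N_s=n\varepsilon_s^2,\qquad A=N_1(1\wedge N_2),\qquad D=1\vee N_2 .$$

For Gaussian data, their squared-error rates are $1/N_2$ without interaction and $1/A$ with one-way interaction. These agree when the budgets are equal and $N_2\ge1$.

Both rates are driven by correlations near zero. Near one, the non-private error is proportional to $1-\rho$, whereas the Gaussian confidence intervals of that paper shrink like $\sqrt{1-\rho}$. The difference matters whenever the residual variance $1-\rho^2$ must be estimated to relative accuracy.

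We show that the factor $1-\rho$ can be recovered at any one scale, but not at all scales at once. A protocol has a limited amount of precision to divide among the scales, and that amount is an alternating product of $A$ and $D$.

### 1.1 Main results

Throughout, the pairs $(X_i,Y_i)$ are i.i.d. Gaussian with zero means, unit variances and correlation $\rho\in[0,1)$. Changing the sign of $Y$ gives the same results on $(-1,0]$.

In an $r$-message protocol the servers speak alternately, with either one first. A message may depend on the speaker's column and private coins, the earlier messages, and a public random seed. Message length and reuse of records are unrestricted. The transcript $T$ includes the seed, and $\widehat\rho$ is a function of $T$. We require

$$\mathbb P(T\in E\mid \mathbf x,\mathbf y)\le e^{\varepsilon_1}\mathbb P(T\in E\mid \mathbf x',\mathbf y)+\delta_1$$

whenever $\mathbf x,\mathbf x'$ differ in one entry, and likewise for $\mathbf y$ with $(\varepsilon_2,\delta_2)$. Call this class $\mathrm{INT}_r$. In its non-interactive version $\mathrm{NI}\subset\mathrm{INT}_2$, neither message depends on the other.

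For $j\ge0$, *scale $j$* is the interval $\Theta_j=[1-2^{-j},1-2^{-j-1})$. A *profile* is a sequence $k=(k_j)$ with entries in $\{0\}\cup[1,\infty)$. Fix $\alpha\in(0,1/3]$. A protocol *attains* $k$ if

$$\mathbb P_\rho\left(|\widehat\rho-\rho|\le\frac{1-\rho}{10\sqrt{k_j}}\right)\ge1-\alpha\qquad\text{whenever }k_j\ge1\text{ and }\rho\in\Theta_j. \tag{1}$$

All the protocols we construct have $\delta_1=\delta_2=0$.

#### 1.1.1 Non-interactive protocol

**Theorem 1.1.** *There are $c,C>0$, depending only on $\alpha$, such that the following holds for $\delta_1,\delta_2\le c/n$. A profile is attainable in $\mathrm{NI}$ if $\sum_jk_j\le cN_2$, and only if $\sum_jk_j\le CN_2$.*

This gives a summability test. Fix penalties $h_j\ge1$ and ask for error of order $(1-\rho)\sqrt{h_j/N_2}$ on every scale with $h_j\lesssim N_2$. This is possible with constants independent of $N_2$ exactly when $\sum_j1/h_j<\infty$. The intervals of Chakraborty et al. [2025] correspond to $h_j=2^j$. The penalty can be reduced to order $j\log^2j$, but not to order $j\log j$.

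#### 1.1.2 Interactive protocol

Define

$$K_r=A^{\lfloor r/2\rfloor}D^{\lfloor (r-1)/2\rfloor},\qquad\text{so that}\qquad K_2=A,\quad K_3=AD,\quad K_4=A^2D,\ \dots$$

**Theorem 1.2.** *Fix $r\ge2$. There are $c,C>0$, depending only on $r$ and $\alpha$, such that the following holds for $\delta_1,\delta_2\le c/n$. A profile is attainable in $\mathrm{INT}_r$ if*

$$\sup_jk_j\le cA\quad\text{and}\quad\sum_jk_j\le cK_r, \tag{2}$$

*and only if (2) holds with $C$ in place of $c$.*

For a common budget $\varepsilon$, the sample size needed for error $\gamma(1-\rho)$ throughout $0\le\rho<1-2^{-R}$, where $\gamma\le1/10$, is therefore

$$n\asymp_{r,\alpha}\frac1{\varepsilon^2}\left\{\frac1{\gamma^2}+\left(\frac R{\gamma^2}\right)^{1/(r-1)}\right\}.$$

Thus a single Gaussian parameter already gives an infinite hierarchy in the number of messages. With unequal budgets and $N_2\le1$, the gains come only at every second message.

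**Theorem 1.3.** *Let $k_j=1$ on $R\ge2$ scales and $k_j=0$ elsewhere, and allow any finite number of messages. There are $c,C>0$, depending only on $\alpha$, such that:*

1. *The profile is attainable if $n\varepsilon_1\varepsilon_2\ge C\log R$.*
2. *If it is attainable with $\delta_1=\delta_2=0$, then $\log R\le3n\varepsilon_1\varepsilon_2$.*
3. *If it is attainable with $\delta_1,\delta_2\le c/n$, then $\log R\le2+Cn\varepsilon_1^2$.*

A curator holding both columns would only have to estimate the variance of $X-Y$. Under approximate DP this needs no bound on the range of that variance [Karwa and Vadhan, 2017]. Part 3 rules out such a guarantee for separated columns.

The closest earlier work on local rates is Hadar et al. [2019], under communication constraints. They show that the local risk is of order $(1-|\rho|)^2$ divided by the number of bits. They also remark that their one-way scheme must be tuned to $\rho$, and that a preliminary round removes the tuning at each fixed $\rho$. Our theorems determine the cost of doing this uniformly, under privacy.

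Two recent extensions of Chakraborty et al. [2025] concern dimension. Auddy et al. [2026] treat regression with well-conditioned covariates, and Zare Moayedi et al. [2026] treat non-interactive covariance estimation in absolute norms. To our knowledge, neither the attainable profiles nor their dependence on the number of messages was known.

Our lower bounds use the correlation shift of Hadar et al. [2019] and a version of their information inequality. The induction follows the idea of round elimination for the greater-than problem [Miltersen et al., 1998, Sen and Venkatesh, 2008]. Joseph et al. [2020] transferred other communication lower bounds to local privacy. That privacy limits information is known from McGregor et al. [2010] and, for approximate DP, Rogers et al. [2016]. What we add is a measure that locates this information on the correlation axis, and a way to propagate it through a protocol with unequal budgets. We do not need the regularity assumption (16) of Chakraborty et al. [2025].

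Sections 2 and 3 construct the estimators, Section 4 gives the lower bounds, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2 Non-interactive estimation methods

### 2.1 Locating the scale

Fix a finitely supported profile, and let $\rho\in\Theta_{j^*}$ with $k_{j^*}\ge1$. We probe several scales with periodic functions, in the spirit of Joseph et al. [2019], using the random phases of Rahimi and Recht [2007]. Put $\omega_j=2^{j/2}$ and

$$m_j=\mathbb E\cos\big(\omega_j(X-Y)\big)=\exp\{-2^j(1-\rho)\}.$$

Then

$$m_j\ge e^{-1}\ \text{ for }j\le j^*,\qquad m_j\le e^{-2}\ \text{ for }j\ge j^*+2. \tag{3}$$

Let $w$ be a probability vector on finitely many scales, which we call *probes*. For a nonempty set $Q$ of probes, write $m_Q=\sum_{j\in Q}w_jm_j/w(Q)$.

A *sketch of strength $P$* for $w$ consists of at least $P/C$ i.i.d. units (records or batches) with the following property. From any nonempty portion containing a fraction $\nu$ of the units, one can privately compute, for any one set $Q$, an estimate satisfying

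$$\operatorname{Var}(\widehat m_Q)\le\frac{C}{\nu^2w(Q)P},\qquad|\mathbb E\widehat m_Q-m_Q|\le\frac1{20}\mathbf 1\{|Q|>1\}. \tag{4}$$

A *bracket* is a pair of indices $p<q\le\infty$ with $p\le j^*+1\le q$.

**Search.** Reserve disjoint portions $h=0,1,\dots$ with fractions $\nu_h=\frac1{25}(2/3)^{h/4}$, rounding their sizes down. Together they use less than half of the units. Start from a bracket $(p,q)$, and repeat the following while $z\ge1$ probes lie strictly between $p$ and $q$.

1. Let $Q$ be a block of $\lceil z/3\rceil$ consecutive such probes, leaving at least $\lfloor z/3\rfloor$ on each side.
2. Compute $\widehat m_Q$ from portion $h=\lceil\log_{3/2}z\rceil$.
3. If $\widehat m_Q>1/4$, set $p=\min Q$. Otherwise set $q=\max Q$.

Each step leaves at most $2z/3$ probes, so no portion is used twice.

**Final stage.** Put $k'_j=k_j\vee k_{j-1}$, with $k_{-1}=0$. The *weight* of a bracket is $\sum_{p\le j<q}k'_j$. Take $w$ proportional to $k'$ on $[p,q)$ and run the search. If it ends with left endpoint $\widehat\jmath$, estimate $m_{\widehat\jmath}$ from the unused half of the units. Project this estimate onto $[e^{-2},e^{-1/2}]$ and output

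$$\widehat\rho=1+2^{-\widehat\jmath}\log\widehat m_{\widehat\jmath}.$$

If $\widehat\jmath$ is not a probe, output $0$.

**Lemma 1.** *Start from a bracket and a sketch of strength $P$, and let $\beta>0$ be sufficiently small.*

1. *If every probe has $w_j\ge1/(\beta P)$, the search ends at a bracket with probability at least $1-C\beta$.*
2. *If the initial bracket has weight at most $\beta P$, the final stage meets the error bound in (1) with probability at least $1-C\beta$.*

### 2.2 A non-interactive sketch

We adapt the batch means of Chakraborty et al. [2025]. Form batches of size $b=\lceil\varepsilon_2^{-2}\rceil$. The public seed assigns each batch a scale $J\sim w$ and each record a phase $\varphi_i$ uniform on $[0,2\pi)$, all independently. For each batch, Server 1 releases

$$\sqrt{2/b}\sum_{i\in\text{batch}}\cos(\omega_JX_i+\varphi_i)+\mathrm{Laplace}(0,3).$$

Server 2 does the same with the $Y_i$ and independent noise. To estimate $m_Q$, multiply the product of the two releases by $\mathbf 1\{J\in Q\}/w(Q)$ and average over the portion.

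**Theorem 2.1.** *If $\sum_jk_j\le cN_2$ for a sufficiently small $c=c(\alpha)$, the final stage applied to this sketch and the bracket $(0,\infty)$ attains $k$ in $\mathrm{NI}$.*

## 3 Interactive estimation methods

### 3.1 A one-way sketch

A receiver with a small budget needs many records to answer a query about one scale. We therefore let every record carry every probe. A complex Riesz product, as in Salem and Zygmund [1947], keeps the encoding bounded.

We describe the case where Server 1 sends. With independent public uniform phases $\varphi_{ij}$, put

$$\Phi_i(x)=\operatorname{Im}\prod_j\Big(1+\mathrm i\sqrt{w_j}\cos(\omega_jx+\varphi_{ij})\Big),\qquad|\Phi_i|\le e^{1/2}<2.$$

Server 1 releases independent variables $Z_i\in\{\pm2\coth(\varepsilon_1/2)\}$ with conditional means $\Phi_i(X_i)$. For a query $Q$, define

$$\Psi_i(y)=\frac2{w(Q)}\sum_{j\in Q}\sqrt{w_j}\cos(\omega_jy+\varphi_{ij}),\qquad\lambda=\frac{20}{\sqrt{w(Q)}}.$$

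On a portion of $n'$ records, Server 2 computes

$$\widehat m_Q=\frac1{n'}\sum_iZ_i[\Psi_i(Y_i)]_\lambda+\mathrm{Laplace}\Big(0,\frac{10\lambda}{n'\varepsilon_1\varepsilon_2}\Big),$$

where $[\cdot]_\lambda$ denotes clipping to $[-\lambda,\lambda]$.

**Lemma 2.** *This is a sketch of strength $A$. With the roles reversed, it has strength $N_2(1\wedge N_1)$.*

### 3.2 Several messages

Split the records equally among $r-1$ stages. Message $l$ contains the sketch of stage $l$, and message $l+1$ contains the receiver's result. Choose the order so that Server 1 sends in the last stage. Start from the bracket $(0,\infty)$.

At a stage $l\le r-2$ of strength $P$, place $\lfloor\beta P\rfloor$ probes at equally spaced quantiles of $k'$ within the current bracket. Discard repetitions, take $w$ uniform, and run the search. If there are no probes, keep the bracket. Stage $r-1$ is the final stage of Section 2.1.

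**Theorem 3.1.** *For suitable $\beta,c>0$ depending only on $r$ and $\alpha$, this protocol lies in $\mathrm{INT}_r$ and attains any given profile satisfying (2).*

## 4 Minimax lower bounds

### 4.1 Windows and leakage

Let $T^l$ consist of the seed and the first $l$ messages. As explained in Appendix A.2, we may assume that it has a density

$$f_l(t\mid\mathbf x)\,g_l(t\mid\mathbf y),$$

where each factor is the product of one server's conditional message densities. The symbol $\int$ means integration over $t$. In expressions $\mathbb E\int$, the data have their prior law.

We realize all correlations through Brownian motion. Under $\mathbb P_\rho$, let $B^1,B^2$ be standard Brownian motions in $\mathbb R^n$ that coincide until time $\rho$ and have independent increments afterwards. Set $\mathbf X=B^1(1)$ and $\mathbf Y=B^2(1)$.

A *window* is an interval $I=[a,b]\subseteq[0,1]$ with $a<b$. Given $I$, let $W\sim\mathcal N(0,a\,\mathrm{Id}_n)$ and let $\xi$ be standard normal. Define

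$$F(u)=\mathbb E_\xi f_l\big(t\mid W+\sqrt{b-a}\,u+\sqrt{1-b}\,\xi\big),$$

and define $G(v)$ from $g_l$ in the same way. Write $\bar F,\bar G$ for their Gaussian averages over $u$ and $v$.

With $W$ regarded as public, $F(u)G(v)$ describes a protocol with the same privacy budgets. On standard normal inputs $U,V$ with coordinatewise correlation $\theta$, it produces the original transcript at $\rho=a+\theta(b-a)$.

Let $d^1_l(I,\theta)$ be the total variation distance between the laws of $(W,U,T^l)$ at correlations $0$ and $\theta$:

$$d^1_l(I,\theta)=\mathbb E\int F(U)\big(\bar G-\mathbb E_\theta[G(V)\mid W,U]\big)_+. \tag{5}$$

Define $d_l^2$ symmetrically.

For any joint law of a Brownian path $B$ and a transcript $T$, put $U=(B(b)-B(a))/\sqrt{b-a}$. The *leakage* at level $\kappa\ge0$ is

$$\mathcal L(I,\kappa)=\mathbb E\sup_E\big\{\mathbb P(U\in E\mid B|_{[0,a]},T)-e^\kappa\,\mathbb P(U\in E)\big\}.$$

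Informally, small leakage means that $T$ rarely reveals more than $\kappa$ nats about this increment. Let $L_l^s(I,\kappa)$ be the leakage of $(B^s,T^l)$ under $\mathbb P_a$. Under that law the posterior density of Server 1's increment, relative to its prior, is $F/\bar F$. Hence

$$L_l^1(I,\kappa)=\mathbb E\int\big(F(U)-e^\kappa\bar F\big)_+\bar G. \tag{6}$$

Leakage is nondecreasing in $l$ by convexity. By (6), a server's leakage does not change when the other server speaks.

The first lemma says that a private release has a fixed amount of leakage to divide among windows.

**Lemma 3.** *Let $a_0\in[0,1)$ and $\varepsilon\le2$. Suppose the conditional density $p(t\mid B)$ is $(\varepsilon,\delta)$-DP with respect to changing one coordinate of $B$ after time $a_0$. There is an atomless measure $\mathcal E$ on $[a_0,1]$, of mass at most $C_0n\varepsilon^2$, such that*

$$\mathcal L(I,\kappa)\le\sqrt{\frac{\mathcal E(I)}{1+\kappa}}+C_0\sqrt{n\delta}$$

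*for all windows $I\subseteq[a_0,1]$ and all $\kappa\ge0$. Here $C_0$ is an absolute constant.*

The lemma applies to $(B^s,T^l)$ under $\mathbb P_{a_0}$, because the later increments of $B^s$ affect only server $s$'s column. Taking $a_0=a$ gives

$$L_l^s(I,\kappa)\le\sqrt{\frac{C_0N_s}{1+\kappa}}+C_0\sqrt{n\delta_s}. \tag{7}$$

The second lemma says that distinguishing correlations within a window requires leakage there.

**Lemma 4.** *For every window $I$, every $\kappa\ge0$ and $s\in\{1,2\}$:*

*(a) For $\theta\in[0,1]$,*
$$d_l^s(I,\theta)\le L_l^1(I,0)+L_l^2(I,0).$$

*(b) For $\theta\in[0,1/2]$,*
$$d_l^s(I,\theta)\le l\max_{s'}L_l^{s'}(I,\kappa)+\theta\sqrt{4\kappa+2\log(l+2)}.$$

*(c) For $\theta\in[0,1]$,*
$$d_l^1(I,\theta)\le L_l^1(I,\kappa)+18\,\theta\sqrt{N_2(1+\kappa)}+4n\delta_2.$$

### 4.2 Non-interactive

The joint law of the first speaker's path and message does not depend on $\rho$. One measure from Lemma 3 therefore controls every scale, and Lemma 4 forces it to give mass at least a constant times $k_j$ to scale $j$.

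**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, if $\delta_1,\delta_2\le c/n$, every profile attained in $\mathrm{NI}$ satisfies $\sum_jk_j\le CN_2$.*

### 4.3 Interactive

A later speaker can choose where to spend its budget according to what it has learned. We cut $[0,1]$ into cells on which its knowledge is nearly constant, and charge one budget to each cell.

Let $s_l$ denote the sender of message $l$, let $I^\circ$ be the interior of $I$, and let $|\Lambda|$ be the mass of a measure $\Lambda$.

**Lemma 5.** *For $l\ge1$ and $\eta\in(0,1)$, there are $c,C>0$, depending only on $l$ and $\eta$, with the following property. If $\delta_1,\delta_2\le c/n$, there is a measure $\Lambda_l$ on $[0,1]$ such that*

$$L_l^{s_l}(I,\kappa)\le\eta+\sqrt{\frac{\Lambda_l(I^\circ)}{1+\kappa}}\qquad\text{for all }I\text{ and }\kappa\ge0, \tag{8}$$

*and*

$$|\Lambda_l|\le CN_{s_l}\prod_{m<l}(1\vee N_{s_m}). \tag{9}$$

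*If also $N_2\le c$ and $s_l=1$, there is a measure satisfying (8) with*

$$|\Lambda_l|\le CN_1(1\vee A)^{\lfloor(l-1)/2\rfloor}. \tag{10}$$

**Theorem 4.2.** *For each $r\ge2$ there are $c,C>0$ such that, if $\delta_1,\delta_2\le c/n$, every profile attained in $\mathrm{INT}_r$ satisfies $\sup_jk_j\le CA$ and $\sum_jk_j\le CK_r$.*

## 5 Discussion

Under either protocol type of Chakraborty et al. [2025], covering $R$ scales equally costs a factor of order $R$ in squared relative error. A third message removes this cost when $R\lesssim N_2$. Later messages are needed only for correlations extremely close to one, so the upper levels of the hierarchy are mainly of structural interest.

Our results concern fixed confidence levels and exactly standardized Gaussian data, and we have not optimized the dependence of the constants on $r$. One gap remains in Theorem 1.3. With unlimited interaction, $\delta>0$ and very unequal budgets, the sample complexity for large $R$ lies between the orders $\varepsilon_1^{-2}\log R$ and $(\varepsilon_1\varepsilon_2)^{-1}\log R$.

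## References

A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

A. Chakraborty, A. Auddy, and T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. *NeurIPS*, 2025.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu. Locally private Gaussian estimation. *NeurIPS*, 2019.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. arXiv:1711.03908, 2017.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

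P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

R. Salem and A. Zygmund. On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, 33, 1947.

P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74(3), 2008.

R. Zare Moayedi, M. H. Yassaee, P. Halvachi, and A. Najafi. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.

## A Proofs

Theorem 1.1 combines Theorems 2.1 and 4.1. Theorem 1.2 combines Theorems 3.1 and 4.2. We may assume throughout that the profile is nonzero.

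### A.1 Proofs of upper bound results

**Proof of Theorem 2.1.** Each batch statistic has sensitivity at most $2\sqrt{2/b}\le3\varepsilon_2$, and the batches are disjoint. Both releases are therefore $\varepsilon_2$-DP. There are at least $N_2/4$ batches, since $N_2\ge1/c$.

Given $J$, the summands in a batch are independent, centered and bounded. Averaging over the phases shows that the product of the two releases has mean $m_J$. Its second moment is bounded, because each release has a bounded fourth moment.

Thus $\widehat m_Q$ is unbiased with variance at most $C/(\nu w(Q)N_2)$, and the sketch has strength $N_2$. The initial bracket has weight at most $2cN_2$, so Lemma 1 applies. ∎

**Proof of Theorem 3.1.** Each record belongs to one stage and at most one portion. The sender uses it in one $Z_i$, and the receiver uses it in at most one Laplace release. The whole transcript therefore meets both budgets with $\delta_s=0$. Splitting the sample changes (4) only by constants depending on $r$.

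Write $k_{\max}=\max_jk_j$. Placing $z$ quantile probes in a bracket of weight $M$ leaves pieces of weight at most $M/(z+1)+k_{\max}$. For $z=\lfloor\beta P\rfloor$, we have $z+1\ge\beta(1\vee P)$. This is at least $\beta A$ when Server 1 sends, and at least $\beta D$ when Server 2 sends.

Among the first $r-2$ stages, Server 1 sends $\lfloor r/2\rfloor-1$ times and Server 2 sends $\lfloor(r-1)/2\rfloor$ times. By Lemma 1, with probability at least $1-C_r\beta$ these stages end at a bracket of weight at most

$$\frac{2\sum_jk_j}{\beta^{r-2}K_r/A}+rk_{\max}\le(2\beta^{2-r}+r)cA.$$

Choose $\beta$ small in terms of $r$ and $\alpha$, and then $c$ so that this weight is at most $\beta A$. The second part of Lemma 1 completes the proof. ∎

**Proof of Theorem 1.3, part 1.** By (3) and Lemma 2, a single-probe sketch on $\lceil C/(\varepsilon_1\varepsilon_2)\rceil$ fresh records decides whether $j\le j^*$ with probability at least $9/10$, provided $j\ne j^*+1$.

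The noisy binary search of Feige et al. [1994] locates a key in a sorted list of length $R$, with error probability at most $\alpha/2$, using $O(\log(R/\alpha))$ comparisons. Its analysis, a biased walk on the search tree, needs only that each answer is correct with conditional probability at least $9/10$.

Run this search separately on the even and the odd scales in the support of $k$. The list containing $j^*$ does not contain $j^*+1$. Hence one of the two outputs equals $j^*$ with probability at least $1-\alpha/2$. These searches use at most half of the records.

On the other half, apply Theorem 3.1 with $r=2$ and level $\alpha/2$ to the two candidate scales. Its hypothesis holds because $A\ge\min\{n\varepsilon_1\varepsilon_2,(n\varepsilon_1\varepsilon_2)^2\}$ exceeds a large constant. ∎

### A.2 Proofs of lower bound results

**Reduction to densities.** It suffices to treat finitely supported profiles. The arguments below then use (1) at only finitely many correlations.

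Fix a finite partition of $\mathbb R$. Let each server first replace every entry by a fresh standard normal variable conditioned to lie in the same cell. This preserves privacy and the message pattern. Along a refining sequence of partitions that generates the Borel sets, the law of the new data converges in total variation to the original law at each $\rho<1$, by martingale convergence of its density.

We may therefore assume that the protocol depends on finitely many input values, and that it succeeds with probability at least $0.65$ at the correlations used. Each message kernel is then dominated by its average over those input values, which gives the required densities.

**A test at each scale.** If $k_j\ge1$, let $I_j=[a,b]$ be the closure of $\Theta_j$ and put $\theta_j=1/(2\sqrt{k_j})$. The correlations $a$ and $a+\theta_j(b-a)$ both lie in $\Theta_j$ and differ by $2^{-j}/(4\sqrt{k_j})$. Their success events in (1) are disjoint, so their transcript laws are at distance at least $1/4$.

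If server $s$ sends every message after the $l$th, those messages are generated from its view by a kernel that does not depend on $\theta$. In that case,

$$d_l^s(I_j,\theta_j)\ge1/4. \tag{11}$$

**Proof of Theorems 4.1 and 4.2.** Apply Lemma 5 with $\eta=1/(100r)$, and set $\Lambda_0=0$.

*Step 1. A bound valid for all budgets.* Put $\lambda_j=(\Lambda_{r-1}+\Lambda_{r-2})(I_j^\circ)$. Both servers satisfy

$$L^s_{r-1}(I_j,\kappa)\le\eta+\sqrt{\lambda_j/(1+\kappa)}.$$

Use (11) with $l=r-1$ and $s=s_r$. Lemma 4(a) gives $1/4\le2\eta+2\sqrt{\lambda_j}$, so $\lambda_j\ge1/100$. Lemma 4(b) with $\kappa=\lambda_j/\eta^2$ gives

$$\frac14\le2r\eta+\frac1{2\sqrt{k_j}}\sqrt{4\lambda_j/\eta^2+2\log(r+1)}.$$

Hence $k_j\le C\lambda_j$. By (7), the same argument applies with $C_0N_1$ in place of $\lambda_j$. Since the sets $I_j^\circ$ are disjoint,

$$\sup_jk_j\le CN_1,\qquad\sum_jk_j\le C\big(|\Lambda_{r-1}|+|\Lambda_{r-2}|\big). \tag{12}$$

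A non-interactive protocol can be ordered so that Server 2 speaks first. Then $r=2$ and $|\Lambda_1|\le CN_2$, which proves Theorem 4.1.

*Step 2. The case $N_2\ge c_*$.* Here $c_*$ is a small constant depending on $r$, fixed in Step 3. In this case $A\asymp N_1\asymp1\vee N_1$. The senders alternate and $N_1\ge N_2$, so

$$\prod_{m\le r-1}(1\vee N_{s_m})\le(1\vee N_1)^{\lfloor r/2\rfloor}D^{\lfloor(r-1)/2\rfloor}\le CK_r.$$

The claim follows from (9) and (12).

*Step 3. The case $N_2<c_*$.* Choose $c_*\le1/4050$ small enough for (10) to apply to all of Server 1's messages. Let $l\in\{r-1,r\}$ index Server 2's last message. Take $\Lambda_{l-1}$ from (10), and put $\lambda_j=\Lambda_{l-1}(I_j^\circ)$ and $\kappa=\lambda_j/\eta^2$. By (11) and Lemma 4(c),

$$\frac14\le2\eta+9\sqrt{N_2(1+\kappa)/k_j}+4n\delta_2.$$

For small $n\delta_2$, this gives $k_j\le2025N_2(1+\kappa)$. Since $k_j\ge1$ and $2025N_2\le1/2$, we obtain $k_j\le CN_2\lambda_j$.

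Using (7) instead gives $k_j\le CN_1N_2=CA$. In particular, $A$ is bounded below. Summing over $j$,

$$\sum_jk_j\le CN_2|\Lambda_{l-1}|\le CA(1\vee A)^{\lfloor r/2\rfloor-1}\le CK_r. \qquad∎$$

**Proof of Theorem 1.3, parts 2 and 3.** For each of the $R$ scales, let $\rho_j=1-2^{-j}$ and let $E_j$ be the success event at $\rho_j$. These events are disjoint. Write $fg$ for the conditional density of the whole transcript, and $p_\rho=\mathbb E_\rho[fg]$.

Suppose first that $\delta_1=\delta_2=0$. Fix $t$ and all records but one. As functions of that record, $f$ and $g$ vary by factors of at most $e^{\varepsilon_1}$ and $e^{\varepsilon_2}$. Therefore

$$|\operatorname{Cov}(f,g)|\le\tfrac14(e^{\varepsilon_1}-1)(e^{\varepsilon_2}-1)\,\mathbb Ef\,\mathbb Eg\le\varepsilon_1\varepsilon_2\,\mathbb Ef\,\mathbb Eg.$$

Replacing correlated pairs by independent pairs, one at a time, gives $p_\rho\le e^{n\varepsilon_1\varepsilon_2}p_0$. Summing over the $E_j$ yields $0.65R\le e^{n\varepsilon_1\varepsilon_2}$, which implies part 2 because $R\ge2$.

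For part 3, note that the transcript is $(2\varepsilon_1,\delta_1+e\delta_2)$-DP in the pairs $(X_i,Y_i)$. Fix $\rho=\rho_j$ and represent each pair as a measurable function of one standard normal variable. Lemma 3 on the window $[0,1]$, with $\kappa=CN_1$, gives

$$\mathbb E_\rho\int(fg-e^\kappa p_\rho)_+\le1/4.$$

Also $\mathbb E_\rho\sqrt{fg}\le\sqrt{\mathbb Ef\,\mathbb Eg}=\sqrt{p_0}$. Consequently,

$$0.4\le\mathbb E_\rho\int_{E_j}\min(fg,e^\kappa p_\rho)\le e^{\kappa/2}\int_{E_j}\sqrt{p_\rho p_0}\le e^{\kappa/2}\sqrt{\mathbb P_0(E_j)}.$$

Squaring and summing gives $R\le7e^\kappa$. ∎

### A.3 Proofs of lemmas

**Proof of Lemma 1.** In part 1 there are at most $\beta P$ probes. Every portion that is used thus has $\nu_hP\gtrsim(\beta P)^{-1/4}P\ge1/\beta$, so rounding its size costs only a constant factor.

At a step that uses portion $h$, we have $w(Q)\gtrsim(3/2)^h/(\beta P)$. The portion is fresh, so (4) bounds the conditional variance by $C\beta(2/3)^{h/2}$. By Chebyshev's inequality and summation over $h$, all estimates are within $1/10$ of their targets with probability at least $1-C\beta$.

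On this event, $\widehat m_Q>1/4$ implies $m_Q>e^{-2}$, and hence $\min Q\le j^*+1$ by (3). Similarly, $\widehat m_Q\le1/4$ implies $m_Q<e^{-1}$, and hence $\max Q\ge j^*+1$. Every step therefore preserves the bracket property.

In part 2, every probe has $w_j\ge k'_j/(\beta P)$, so part 1 applies. The final bracket cannot have $j^*$ strictly inside it, so $\widehat\jmath\in\{j^*,j^*+1\}$. It follows that $k'_{\widehat\jmath}\ge k_{j^*}$ and $m_{\widehat\jmath}\in[e^{-2},e^{-1/2}]$.

By (4), the last estimate has mean squared error at most $C\beta/k_{j^*}$. Since

$$|\widehat\rho-\rho|\le2e^2(1-\rho)\,|\widehat m_{\widehat\jmath}-m_{\widehat\jmath}|,$$

Chebyshev's inequality finishes the proof. ∎

**Proof of Lemma 2.** Each value of $Z_i$ has probability between $(1-\tanh(\varepsilon_1/2))/2$ and $(1+\tanh(\varepsilon_1/2))/2$, so the release is $\varepsilon_1$-DP. Since $|Z_i|\le5/\varepsilon_1$, the reply is $\varepsilon_2$-DP and

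$$\operatorname{Var}(\widehat m_Q)\le\frac C{w(Q)}\left(\frac1{n'\varepsilon_1^2}+\frac1{n'^2\varepsilon_1^2\varepsilon_2^2}\right)\le\frac C{\nu^2w(Q)A}.$$

For the bias, expand $\Phi_i$ as a signed sum of products of cosines over sets of odd size. These products are orthogonal under the random phases, and only singletons correlate with $\Psi_i$. Hence $\mathbb E[\Phi_i(X_i)\Psi_i(Y_i)]=m_Q$. If $|Q|=1$, no clipping occurs.

In general, let $\Phi_Q$ be the average of $\Phi_i$ over the phases outside $Q$. Orthogonality and independence give

$$\mathbb E\Phi_Q^2\le\sinh(w(Q)/2)\le w(Q),\qquad\mathbb E\Psi_i^4\le12/w(Q)^2.$$

The clipping error does not depend on the phases outside $Q$, and $|x-[x]_\lambda|\le x^2/(4\lambda)$. By Cauchy–Schwarz, the bias is at most

$$\sqrt{w(Q)}\cdot\frac{\sqrt{12}}{4\lambda w(Q)}<\frac1{20}.$$

The case where Server 2 sends is symmetric. ∎

**Proof of Lemma 3.**

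*Step 1. Construction of the measure.* Fix a coordinate $i$. For $u\ge a_0$, let $p_u$ be the conditional mean of $p(t\mid B)$ given all other coordinates and the $i$th path up to time $u$. Put $\bar p=p_{a_0}$.

Clip $p$ to $[e^{-\varepsilon}\bar p,e^\varepsilon\bar p]$ to obtain $\tilde p$, and define $\tilde p_u$ by the same conditioning. Privacy gives $\int|p-\tilde p|\le2\delta$, and hence $\mathbb E\int|p_u-\tilde p_u|\le2\delta$. With $0/0=0$, let

$$\Gamma_i(u)=\mathbb E\int\frac{(\tilde p_u-\bar p)^2}{\bar p}\le(e^\varepsilon-1)^2.$$

Orthogonality of martingale increments gives

$$\Gamma_i(b)-\Gamma_i(a)=\mathbb E\int\frac{(\tilde p_b-\tilde p_a)^2}{\bar p}.$$

Thus $\Gamma_i$ is nondecreasing. It is continuous because the Brownian filtration is continuous. The triangle inequality, together with $(\sqrt x-\sqrt y)^2\le|x-y|$ and $\tilde p_u\ge e^{-2}\bar p$, yields

$$\mathbb E\int(\sqrt{p_b}-\sqrt{p_a})^2\le12\delta+6\{\Gamma_i(b)-\Gamma_i(a)\}. \tag{13}$$

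Set $\mathcal E_0=6\sum_id\Gamma_i$.

*Step 2. Revealing the increments one at a time.* Fix $I=[a,b]$ and define

$$M_i=\mathbb E\big[p(t\mid B)\,\big|\,B|_{[0,a]},U_1,\dots,U_i\big],\qquad h_i=\mathbb E\int(\sqrt{M_i}-\sqrt{M_{i-1}})^2.$$

The pair $(M_i,M_{i-1})$ is a conditional mean of the pair $(p_b,p_a)$ for coordinate $i$. By joint convexity and (13),

$$H:=\sum_ih_i\le\mathcal E_0(I)+12n\delta.$$

Now work under the joint law of $(B,T)$, and put $\Delta_i=1-\sqrt{M_{i-1}/M_i}$, evaluated at $t=T$. Given $(T,B|_{[0,a]},U_{<i})$, the variable $U_i$ has density $M_i/M_{i-1}$ relative to the Gaussian law. The conditional mean of $\Delta_i$ is therefore nonnegative. Moreover, $\mathbb E\Delta_i=h_i/2$ and $\mathbb E\Delta_i^2\le h_i$. Separating the conditional means from the martingale part gives

$$\mathbb E\Big|\sum_i\Delta_i\Big|\le H/2+\sqrt H.$$

*Step 3. Bounding the leakage.* Privacy gives $\mathbb E\int(M_i-e^2M_{i-1})_+\le\delta$, so $\mathbb P(M_i>16M_{i-1})\le2\delta$. Outside an event of probability $2n\delta$, we thus have $\Delta_i\le3/4$ for every $i$. Since $-\log(1-x)\le x+2x^2$ for $x\le3/4$,

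$$\log(M_n/M_0)\le Z:=2\sum_i\Delta_i+4\sum_i\Delta_i^2$$

outside that event. Also $\mathbb E|Z|\le5H+2\sqrt H$.

We have $\mathcal L(I,\kappa)=\mathbb E(1-e^\kappa M_0/M_n)_+$ and

$$(1-e^{\kappa-Z})_+\le1\wedge(Z-\kappa)_+\le\frac{|Z|}{1+\kappa}.$$

Therefore

$$\mathcal L(I,\kappa)\le\frac{5H+2\sqrt H}{1+\kappa}+2n\delta.$$

As $\mathcal L\le1$, this implies $\mathcal L\le7\sqrt{H/(1+\kappa)}+2\sqrt{n\delta}$. Take $\mathcal E=49\mathcal E_0$. ∎

**Proof of Lemma 4.** We suppress $I$ and treat $W$ as part of the seed.

*(a)* Apply Jensen's inequality in (5), and then use

$$F(\bar G-G)_+\le(F-\bar F)_+\bar G+\bar F(\bar G-G)_+.$$

The two terms integrate to $L_l^1(0)$ and $L_l^2(0)$, the second because $G$ has mean $\bar G$. The case $s=2$ is symmetric.

*(b)* We first modify the protocol so that it reveals boundedly much information. Let $F_m,G_m$ be the factors after $m$ messages, and set $F'_0=1$. At a message of Server 1, put

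$$F'_m=\min\{F'_{m-1}F_m/F_{m-1},\ e^\kappa\bar F_m\}.$$

At a message of Server 2, put $F'_m=F'_{m-1}$. Define $G'_m$ symmetrically.

In the modified protocol, the speaker uses the sub-density $F'_m/F'_{m-1}$ or $G'_m/G'_{m-1}$, and aborts with the remaining probability. We have $F'_m\le F_m$ and $G'_m\le G_m$. At correlation zero, (6) therefore bounds the probability of aborting at step $m$ by $L_m^{s_m}(\kappa)\le L_l^{s_m}(\kappa)$.

Choose an event $E$ in server $s$'s view with $\mathbb P_0(E)-\mathbb P_\theta(E)=d_l^s(\theta)$. If there is no abort, let that server append the bit $\mathbf 1_E$. Call the resulting transcript $\Pi$, and let $\psi(\theta)$ be the probability that it ends with the bit $1$. Then

$$d_l^s(\theta)\le l\max_{s'}L_l^{s'}(\kappa)+\psi(0)-\psi(\theta). \tag{14}$$

For every input, the law of $\Pi$ is at most $e^{2\kappa}$ times one fixed measure of mass $l+2$. That measure has density $\bar F_{m-1}\bar G_{m-1}$ on aborts at step $m$, and $\bar F_l\bar G_l$ for each value of the last bit. Under any input law, the mutual information between $\Pi$ and the inputs is thus at most

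$$\iota=2\kappa+\log(l+2).$$

It remains to prove a version of the inequality of Hadar et al. [2019]. At correlation zero the score is $\langle U,V\rangle$, which has variance $n$. Given $\Pi$, the vectors $U,V$ are independent, say with covariance matrices $\Sigma_1,\Sigma_2$. Hence

$$\operatorname{Var}(\langle U,V\rangle\mid\Pi)\ge\operatorname{tr}(\Sigma_1\Sigma_2)\ge n+\log\det(\Sigma_1\Sigma_2).$$

Since Gaussians maximize entropy for a given covariance, $-\frac12\mathbb E\log\det(\Sigma_1\Sigma_2)\le\iota$. It follows that $\operatorname{Var}(\mathbb E[\langle U,V\rangle\mid\Pi])\le2\iota$, and so $|\psi'(0)|\le\frac12\sqrt{2\iota}$.

At a correlation $x\le1/2$, write $U=\sqrt xZ+\sqrt{1-x}\,U'$ and $V=\sqrt xZ+\sqrt{1-x}\,V'$. Giving $U',V'$ correlation $y$ gives $U,V$ correlation $x+(1-x)y$. The preceding argument applies conditionally on $Z$, so

$$|\psi'(x)|\le\frac{\sqrt{2\iota}}{2(1-x)}\le\sqrt{2\iota}.$$

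Integrate over $[0,\theta]$ and substitute in (14).

*(c)* Let $F'=F\wedge e^\kappa\bar F$. For $S\subseteq\{1,\dots,n\}$, let $G_S$ be the conditional mean of $G(V)$ given $U$ when the pairs in $S$ have correlation $\theta$ and the others are independent. It depends on $U$ only through $U_S$.

Let $G^{(m)}$ be the average of $G_S$ over sets of size $m$. By (5) and (6),

$$d_l^1(\theta)\le L_l^1(\kappa)+\sum_{m=0}^{n-1}\mathbb E\int F'\,|G^{(m+1)}-G^{(m)}|. \tag{15}$$

Here $G^{(m+1)}-G^{(m)}$ is the average, over $|S|=m$, of

$$\frac1{n-m}\sum_{i\notin S}(G_{S\cup\{i\}}-G_S).$$

Fix $S$, $U_S$ and $i\notin S$. Let $H_i(v)$ be the conditional mean defining $G_S$, with $V_i=v$ also fixed. With $\xi$ standard normal, put

$$\mathcal DH(u)=\mathbb EH(\theta u+\sqrt{1-\theta^2}\,\xi)-\mathbb EH(\xi).$$

Then $G_{S\cup\{i\}}-G_S=\mathcal DH_i(U_i)$.

Clip $H_i$ to $[e^{-\varepsilon_2}G_S,e^{\varepsilon_2}G_S]$ to obtain $\tilde H_i$. Server 2's privacy holds for every input of Server 1, so $\int F(u)|H_i(v)-\tilde H_i(v)|\le2\delta_2$ for all $u,v$. Replacing every $H_i$ by $\tilde H_i$ thus costs at most $4\delta_2$ in each summand of (15).

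Put $\ell_i=\mathcal D\tilde H_i/G_S$, with $\ell_i=0$ if $G_S=0$. The variable $\ell_i(U_i)$ is centered, and its range has length at most $3\varepsilon_2$. It is sub-Gaussian with parameter $3\theta\varepsilon_2$. For $\theta\ge1/2$ this is Hoeffding's lemma. For $\theta<1/2$ it follows from Gaussian concentration, since differentiating the Gaussian kernel gives

$$|\ell_i'|\le\frac{3\varepsilon_2\theta}{2\sqrt{1-\theta^2}}.$$

For fixed $W$, $t$ and $U_S$, the average $Z=(n-m)^{-1}\sum_{i\notin S}\ell_i(U_i)$ is therefore sub-Gaussian with parameter $\sigma=3\theta\varepsilon_2/\sqrt{n-m}$. Taking $z_0=\sigma\sqrt{2\kappa}$, we have

$$F'|Z|\le z_0F+e^\kappa\bar F(|Z|-z_0)_+,\qquad\mathbb E(|Z|-z_0)_+\le\sqrt{2\pi}\,\sigma e^{-\kappa}.$$

Both $\mathbb E\int FG_S$ and $\mathbb E\int\bar FG_S$ equal one. Hence

$$\mathbb E\int F'G_S|Z|\le\sigma(\sqrt{2\kappa}+\sqrt{2\pi})\le3\sigma\sqrt{1+\kappa}.$$

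Summing in (15), with $\sum_{m<n}(n-m)^{-1/2}\le2\sqrt n$, proves (c). ∎

**Proof of Lemma 5.** We begin with two observations.

First, the distance between the laws of $(B^s,T^l)$ under $\mathbb P_a$ and $\mathbb P_b$ equals $d_l^s([a,b],1)$. For $s=1$, the two densities of $t$ given $B^1$ are $f_l(t\mid\mathbf X)\bar G$ and $f_l(t\mid\mathbf X)G(U)$. Averaging the positive part of their difference over the path after time $b$ gives (5) with $\theta=1$.

Second, moving the law of $(B,T)$ by $\zeta$ in total variation changes the leakage by at most $3\zeta$. Indeed, the supremum in its definition lies in $[0,1]$ and is 1-Lipschitz in the conditional law of $U$. The law of the conditioning variables moves by at most $\zeta$, and the conditional law moves by at most $2\zeta$ on average.

We now use induction on $l$. Put $\beta=\eta/100$ and $s=s_l$. Take the earlier measures with accuracy $\beta$ in place of $\eta$, and set $\Lambda_0=\Lambda_{-1}=0$. By cutting at quantiles, a measure $\Lambda$ divides $[0,1]$ into at most $1+|\Lambda|/x$ closed cells whose interiors have mass at most $x$.

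*Step 1. Cells for (9).* Cut so that $\Lambda_{l-1}+\Lambda_{l-2}$ gives each interior mass at most $\beta^2$. For every window $I$ within a cell, both leakages $L^1_{l-1}(I,0)$ and $L^2_{l-1}(I,0)$ are at most $2\beta$. Lemma 4(a) gives $d^s_{l-1}(I,1)\le4\beta$.

*Step 2. Cells for (10).* Here $s=1$, and we may assume $N_2\le\beta^2$. Take $\Lambda_{l-2}$ satisfying (10), and cut so that it gives each interior mass at most $\beta^4/N_2$. With $1+\kappa=\beta^2/N_2$, every window $I$ within a cell has $L^1_{l-1}(I,\kappa)\le2\beta$. Lemma 4(c) gives

$$d^1_{l-1}(I,1)\le20\beta+4n\delta_2\le21\beta.$$

*Step 3. The next measure.* In either case, let $[a_0,b_0]$ be a cell and let $a\in[a_0,b_0]$. By the first observation, the laws of $(B^s,T^{l-1})$ under $\mathbb P_a$ and $\mathbb P_{a_0}$ are within $21\beta$. Server $s$ generates message $l$ from these variables by a kernel that does not depend on $\rho$. The same bound therefore holds for $(B^s,T^l)$.

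Apply Lemma 3 under $\mathbb P_{a_0}$, and restrict its measure $\mathcal E$ to the cell. By the second observation, every window $I$ in the cell satisfies

$$L_l^s(I,\kappa)\le63\beta+C_0\sqrt{n\delta_s}+\sqrt{\frac{\mathcal E(I)}{1+\kappa}}.$$

The first two terms sum to at most $\eta$ when $n\delta_s$ is small.

Let $\Lambda_l$ be the sum of these restricted measures, together with an atom of mass $C_0N_s$ at each interior cut point. Then (8) holds for windows contained in a cell. Any other window has a cut point in its interior, and for it (8) follows from (7).

Finally, $|\Lambda_l|$ is at most $2C_0N_s$ times the number of cells. The two constructions give, respectively,

$$|\Lambda_l|\le CN_s\big(1+|\Lambda_{l-1}|+|\Lambda_{l-2}|\big)\qquad\text{and}\qquad|\Lambda_l|\le CN_1\big(1+N_2|\Lambda_{l-2}|\big).$$

The first recursion yields (9). The second yields (10), because $A=N_1N_2$ when $N_2\le1$. ∎
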